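# How much does centering change the eigenvectors of a large sample covariance matrix?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations $\mathbf T_n^{1/2}\mathbf x_j$ in dimension $p$, where the entries of the $\mathbf x_j$ are independent copies of a standardized real variable $X$, the matrices $\mathbf T_n$ are bounded with a limiting spectral distribution, and $p/n\to c\in(0,\infty)$. Pan proved that, when $EX^4<\infty$, subtracting the sample mean does not affect eigenvector statistics on the scale $n^{-1/2}$. We determine how far this can be improved. For resolvents and smooth compactly supported test functions, the effect of centering has order $1/n$ if $E|X|^3<\infty$ or $X$ is symmetric. Its limit laws are given by the square of a Gaussian analytic function shifted by the skewness. If $X$ is bounded below and $\mathbf T_n$ is uniformly positive definite, the effect is $o_P(n^{-1/2})$ for all such functions and all directions exactly when $P(X>t)=o(t^{-5/2})$. For Gaussian data with $\mathbf T_n=\mathbf I$, the two eigenvector distribution functions differ at each bulk point by $\sqrt{\log n}/n$ times an asymptotically normal variable.

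*MSC:* 60B20; 60F05; 62E20

*Keywords:* Eigenvectors; Empirical centering; Heavy tails; Sample covariance matrix; Stieltjes transform

## 1. Introduction

Put $\mathbf x_j=(X_{1j},\dots,X_{pj})^T$, $\mathbf s_j=\mathbf T_n^{1/2}\mathbf x_j$ and $\bar{\mathbf s}=n^{-1}\sum_{j\le n}\mathbf s_j$. We compare the matrices
$$\mathbf S=\frac1n\sum_{j=1}^n\mathbf s_j\mathbf s_j^T,\qquad \mathcal S=\mathbf S-\bar{\mathbf s}\bar{\mathbf s}^T .$$
The following conditions are in force throughout.

1. The $X_{ij}$ are independent copies of a fixed real variable $X$ with $EX=0$ and $EX^2=1$.
2. $p/n\to c\in(0,\infty)$.
3. $\mathbf T_n$ is non-random and non-negative definite, $\sup_n\|\mathbf T_n\|<\infty$, and its spectral distribution converges weakly to $H$.
4. $\mathbf v_n\in\mathbb R^p$ is a non-random unit vector.

For a symmetric matrix $\mathbf B$ with eigenvalues $\lambda_i$ and orthonormal eigenvectors $\mathbf u_i$, let $F_1^{\mathbf B}(x)=\sum_i(\mathbf v_n^T\mathbf u_i)^2I(\lambda_i\le x)$. Our subject is
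$$\Delta_n(g)=\int g\,\mathrm d\bigl(F_1^{\mathcal S}-F_1^{\mathbf S}\bigr).$$

For $EX^4<\infty$ and analytic $g$, Pan [12] showed that centering shifts the mean in the central limit theorem for eigenvalue statistics. He also showed that it leaves the central limit theorem of [2] for eigenvector statistics unchanged, because $\sqrt n\Delta_n(g)\to0$ in probability. His estimates (4.5) and (4.6) contain the upper bound $O_P(1/n)$ for resolvents.

Later work on centering treats eigenvalue statistics [16], individual principal components when all moments are finite [6], and Schott's statistic under heavy tails [7]. The theory of $F_1^{\mathbf S}$ has been refined under more than four moments [14,15], and eigenvector fluctuations of a single heavy-tailed matrix are studied in [4]. Differences between the eigenvalue statistics of a matrix and of its minors have Gaussian limits [8,9]. We know of no earlier limit law for $\Delta_n(g)$ with general $g$, and of no sharp estimate when $EX^4=\infty$. We shall examine in turn the normalization, the moment condition and the smoothness of $g$.

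Some notation is needed. By Silverstein's theorem [13], Conditions 1–3 imply that the spectral distribution of $\mathbf S$ converges almost surely to the generalized Marčenko–Pastur law $F_{c,H}$. Let $m$ be its Stieltjes transform on $\mathbb D=\mathbb C\setminus[0,\infty)$. Then $\underline m=cm-(1-c)/z$ is the Stieltjes transform of a compactly supported law on $[0,\infty)$. Set
$$b(z)=-z\underline m(z),\qquad \boldsymbol\Pi(z)=(b(z)\mathbf T_n-z\mathbf I)^{-1}.$$

Let $\mathcal G$ be the linear span of $C_c^\infty(\mathbb R)$ and the functions $g_z(\lambda)=(\lambda-z)^{-1}$, $z\in\mathbb D$. For $f$ analytic on $\mathbb D$ with at most polynomial growth at the boundary, define a linear functional on $\mathcal G$ by $f[g_z]=f(z)$ and
$$f[g]=\lim_{\eta\downarrow0}\frac1{2\pi\mathrm i}\int g(\lambda)\bigl(f(\lambda+\mathrm i\eta)-f(\lambda-\mathrm i\eta)\bigr)\,\mathrm d\lambda,\qquad g\in C_c^\infty(\mathbb R).$$
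If $f$ is the Stieltjes transform of a measure, then $f[g]$ is the integral of $g$ against that measure.

The law of $X$ enters through
$$\tau(t)=E[XI(|X|>t)],\qquad \psi(w)=E\frac{X}{1+wX^2},\quad w\notin(-\infty,0).$$
With $w_i(z)=b(z)(\mathbf T_n\boldsymbol\Pi(z))_{ii}$ and $\boldsymbol\Psi(z)=(\psi(w_i(z)/n))_{i\le p}$, define the non-random function
$$d_n(z)=\sqrt n\,b(z)\,\mathbf v_n^T\boldsymbol\Pi(z)\mathbf T_n^{1/2}\boldsymbol\Psi(z).\tag{1.1}$$

**Theorem 1.** *Suppose that*
$$\int_0^\infty t|\tau(t)|\,\mathrm dt<\infty,\tag{1.2}$$
*as is the case if $E|X|^3<\infty$ or $X$ is symmetric. Suppose also that $F_1^{\mathbf T_n}$ converges weakly to $H_1$ and that $d_n\to d$ pointwise on $\mathbb D$. Let $\mu$ be the law with Stieltjes transform $\int(b(z)t-z)^{-1}\mathrm dH_1(t)$, and let $W$ be a real Gaussian white noise with intensity $\mu$. Put*
$$Z(z)=\int\frac{\sqrt\lambda}{\lambda-z}\,W(\mathrm d\lambda),\qquad Y(z)=\frac{(Z(z)+d(z))^2}{b(z)}.$$
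*Then $n\Delta_n(g)$ converges in distribution to $Y[g]$, jointly for any finite collection of $g\in\mathcal G$.*

**Remark 1.** By the theorems of Helly and Montel, every subsequence has a further subsequence along which the two convergence hypotheses hold. If $H_1\ne\delta_0$, then $Y(-1)$ is a positive multiple of a non-central $\chi_1^2$ variable. Hence, under (1.2), $\Delta_n(g_{-1})$ has exact order $1/n$ in every direction with $\liminf\mathbf v_n^T\mathbf T_n\mathbf v_n>0$.

In contrast with Theorem 3 of [12], no condition on the kurtosis or on the delocalization of $\mathbf v_n$ appears. When $EX^4<\infty$, the analytic test functions of [12] are covered by a smooth cutoff, because of the limits (1.6) and (1.7) recorded there.

**Remark 2.** Suppose that $\mathbf T_n=\mathbf I$ and $p^{-1/2}\mathbf v_n^T\mathbf 1\to\varrho$, where $\mathbf 1=(1,\dots,1)^T$. Then $\mu$ is the Marčenko–Pastur law, every $w_i$ equals $w=\underline m/(1+\underline m)$, and (2.7) below gives
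$$d(z)=-\kappa\varrho\sqrt c\,w(z)^2,\qquad \kappa=2\int_0^\infty t\tau(t)\,\mathrm dt .$$
Here $\kappa=EX^3$ whenever the third moment exists.

We turn to the moment condition. Define
$$\varphi(\rho)=\frac1\rho\int_0^\infty\frac{2t|\tau(t)|}{(1+t^2/\rho^2)^2}\,\mathrm dt,\qquad \omega_n=\sup_{\rho\ge\sqrt n}\varphi(\rho).$$
Since $t|\tau(t)|\le EX^2I(|X|>t)$, we always have $\omega_n\downarrow0$.

**Theorem 2.** *Let $g\in\mathcal G$.*

(a) *We have $\Delta_n(g)=O_P(n^{-1}+\omega_n^2)$. If (1.2) fails, then $n\omega_n^2\to\infty$ and*
$$\Delta_n(g)=n^{-1}(d_n^2/b)[g]+o_P(\omega_n^2).$$

(b) *We have $\sqrt n\Delta_n(g)\to0$ in probability if*
$$\int_t^{2t}|\tau(y)|\,\mathrm dy=o(t^{-1/2}),\qquad t\to\infty,\tag{1.3}$$
*and in particular if $P(|X|>t)=o(t^{-5/2})$.*

(c) *Suppose that $\inf_n\lambda_{\min}(\mathbf T_n)>0$ and that $\tau(t)$ does not change sign for large $t$. Then there are directions $\mathbf v_n$ for which tightness of $n\Delta_n(g_{-1})$ implies (1.2), and $\Delta_n(g_{-1})=o_P(n^{-1/2})$ implies (1.3).*

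(d) *Suppose that $\mathbf T_n=\mathbf I$, $p^{-1/2}\mathbf v_n^T\mathbf 1\to\varrho$, and $t^\alpha P(\pm X>t)\to k_\pm<\infty$, where $2<\alpha<3$ and $k_+\ne k_-$. Then, with $w=\underline m/(1+\underline m)$ and the principal power,*
$$n^{\alpha-2}\Delta_n(g)\xrightarrow{\ \mathrm{i.p.}\ }c\varrho^2\,\frac{\pi^2\alpha^2(k_+-k_-)^2}{4\cos^2(\pi\alpha/2)}\,(mw^\alpha)[g].$$

**Corollary 1.** *Let $X$ be bounded below and let $\inf_n\lambda_{\min}(\mathbf T_n)>0$. Then $\Delta_n(g)=O_P(1/n)$ for all $g\in\mathcal G$ and all sequences $\mathbf v_n$ if and only if $E|X|^3<\infty$. Likewise, $\Delta_n(g)=o_P(n^{-1/2})$ for all such $g$ and $\mathbf v_n$ if and only if $P(X>t)=o(t^{-5/2})$.*

**Remark 3.** Take a standardized Pareto variable of index $5/2$, $\mathbf T_n=\mathbf I$ and $\mathbf v_n=p^{-1/2}\mathbf 1$. By (d), $\sqrt n\Delta_n(g_{-1})$ tends to a positive constant. Thus centering produces a non-random shift on the scale of Theorem 3 of [12], as it does for eigenvalues in Theorem 1 there. The resolvent damps observations with an entry of size $\sqrt n$ or more, and for skewed tails the damped observations have a non-zero mean. Our statements concern the difference of the two statistics; we do not assert a central limit theorem for either one separately.

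Finally, we consider the distribution functions themselves. Put $\lambda_\pm=(1\pm\sqrt c)^2$. For $\mathbf T_n=\mathbf I$ and $x\in(\lambda_-,\lambda_+)$, the boundary value of $\underline m$ is
$$\underline m(x)=\frac{c-1-x+\mathrm i\sqrt{(x-\lambda_-)(\lambda_+-x)}}{2x}.$$
Since $|\underline m(x)|^2=1/x$,
$$V(x):=\frac4{\pi^2}\sin^2\arg[x\underline m(x)]=\frac{(x-\lambda_-)(\lambda_+-x)}{\pi^2x}.$$

**Theorem 3.** *Let $\mathbf T_n=\mathbf I$ and $x\in(\lambda_-,\lambda_+)$.*

(a) *If $X$ is normal, then for every sequence $\mathbf v_n$,*
$$\frac p{\sqrt{\log n}}\bigl(F_1^{\mathcal S}(x)-F_1^{\mathbf S}(x)\bigr)\xrightarrow{\ d\ }N(0,V(x)).$$

(b) *If all moments of $X$ are finite, there are $\delta>0$ and directions $\mathbf v_n$ such that, for all large $n$,*
$$P\bigl(|F_1^{\mathcal S}(x)-F_1^{\mathbf S}(x)|\ge\delta\sqrt{\log n}/n\bigr)\ge1/2 .$$

**Remark 4.** The rate $1/n$ therefore fails for indicator functions. The angle $\arg[x\underline m(x)]$ is the one that determines the eigenvalue correction in (1.10) of [12]. The logarithm arises from Anderson's sum of squared overlaps across a spectral cut [1]; see [10] for a rigorous treatment for Schrödinger operators.

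Theorems 1 and 2 start from Pan's reduction of $\Delta_n$ to a bilinear form of the resolvent. Gaussian limits with a third-cumulant shift are known for such forms when the covariance is the identity and all moments are finite [3,11]. The work here is to analyze the form for general $\mathbf T_n$ with only two moments.

Theorem 1 is proved in Section 2, Theorem 2 and Corollary 1 in Section 3, and Theorem 3 in Section 4. We write $C$ for constants, $\|\cdot\|_k$ for the $L^k$ norm of a random variable, and $K$ for bounds of the form
$$C\bigl(1+|z|+\operatorname{dist}(z,[0,\infty))^{-1}\bigr)^C .$$
These do not depend on $n$ or $\mathbf v_n$. The index $n$ is often omitted.

## 2. Proof of Theorem 1

Write $\mathbf R=(\mathbf S-z\mathbf I)^{-1}$, $L=\mathbf v^T\mathbf R\bar{\mathbf s}$ and $q=\bar{\mathbf s}^T\mathbf R\bar{\mathbf s}$. As in (2.27) and (3.4) of [12], the rank-one inversion formula gives
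$$\Delta_n(g_z)=\frac{L^2}{1-q},\qquad \frac1{1-q}=1+\bar{\mathbf s}^T(\mathcal S-z\mathbf I)^{-1}\bar{\mathbf s}.\tag{2.1}$$
We show that $1-q\to b$, and split $\sqrt nL$ into $d_n$ and an asymptotically Gaussian part. Sections 2.1–2.3 use only Conditions 1–4. Limits are taken with $z\in\mathbb D$ fixed.

### 2.1. Preliminary estimates

Let $\theta=|\arg z|\in(0,\pi]$ and $\sigma=\sin(\theta/2)$, so that $1/\sigma\le K$. The numbers $1$ and $(\lambda-z)^{-1}$, $\lambda\ge0$, lie in a sector of opening $\pi-\theta$. Projection on its bisector gives, for every finite positive measure $\nu$ on $[0,\infty)$,
$$\Bigl|1+\int\frac{\mathrm d\nu}{\lambda-z}\Bigr|\ge\sigma\Bigl(1+\int\frac{\mathrm d\nu}{|\lambda-z|}\Bigr).\tag{2.2}$$
In the same way, $|\lambda-z|\ge\sigma(\lambda+|z|)$ and $|\underline m|\ge\sigma/(C+|z|)$. Since $\boldsymbol\Pi=-z^{-1}(\mathbf I+\underline m\mathbf T)^{-1}$, we obtain $|b|+|b|^{-1}+\|\boldsymbol\Pi\|\le K$.

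Let $\mathbf S_k,\mathbf R_k,\bar{\mathbf s}_k$ be obtained by replacing $\mathbf s_k$ with zero. Put
$$\beta_k=\frac1{1+\mathbf s_k^T\mathbf R_k\mathbf s_k/n},\qquad \xi_k=\mathbf v^T\mathbf R_k\mathbf s_k,\qquad \chi_k=\mathbf s_k^T\mathbf R_k\bar{\mathbf s}_k,$$
and let $\mathbf y_k$ be the vector $(n^{-1}\beta_k\mathbf s_k^T\mathbf R_k\mathbf s_j)_{j\ne k}$. We have
$$\begin{gathered}\mathbf R\mathbf s_k=\beta_k\mathbf R_k\mathbf s_k,\qquad \mathbf R-\mathbf R_k=-n^{-1}\beta_k\mathbf R_k\mathbf s_k\mathbf s_k^T\mathbf R_k,\\ \mathbf R\bar{\mathbf s}-\mathbf R_k\bar{\mathbf s}_k=n^{-1}\beta_k(1-\chi_k)\mathbf R_k\mathbf s_k.\end{gathered}\tag{2.3}$$
The following non-random bound takes the place of higher moments:
$$|\beta_k|+n^{-1/2}\|\beta_k\mathbf R_k\mathbf s_k\|+\|\mathbf y_k\|+\|\mathbf R_k\bar{\mathbf s}_k\|\le K.\tag{2.4}$$
To prove it, apply (2.2) to the spectral measure $\nu$ of $\mathbf S_k$ at $\mathbf s_k/\sqrt n$. The squares of the second and third terms are $|\beta_k|^2\int|\lambda-z|^{-2}\mathrm d\nu$ and $|\beta_k|^2\int\lambda|\lambda-z|^{-2}\mathrm d\nu$. For the last term use $\bar{\mathbf s}_k\bar{\mathbf s}_k^T\le\mathbf S_k$.

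It follows that
$$E|\xi_k|^2+E|\chi_k|^2\le K,\qquad E\|\mathbf R\bar{\mathbf s}-\mathbf R_k\bar{\mathbf s}_k\|^2\le K/n.\tag{2.5}$$
These bounds also hold when one further observation is replaced with zero.

The family $\{|\mathbf a^T\mathbf x_1|^2:\|\mathbf a\|\le1,\ p\ge1\}$ is uniformly integrable. Indeed, $X$ is the sum of a bounded centered variable, whose linear forms have bounded fourth moments, and a centered variable of arbitrarily small variance. The same is true for random $\mathbf a$ independent of $\mathbf x_1$.

Let $E_j$ denote integration over $\mathbf x_j$ alone, and let $Q_j=1-E_j$. The next lemma is the standard $L^2$ bound for a discrete Skorokhod integral.

**Lemma 1.** *Let $U_j$ and $U_j^{(k)}$ be square integrable functions of the sample, with $U_j^{(k)}$ not depending on $\mathbf x_k$. Then*
$$E\Bigl|\sum_jQ_jU_j\Bigr|^2\le\sum_jE|U_j|^2+\sum_{j\ne k}E|U_j-U_j^{(k)}|^2 .$$

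*Proof.* The $Q_j$ are commuting orthogonal projections. Hence, for $j\ne k$,
$$\langle Q_jU_j,Q_kU_k\rangle=\langle Q_jQ_k(U_j-U_j^{(k)}),\,Q_jQ_k(U_k-U_k^{(j)})\rangle .$$
Apply the Cauchy–Schwarz inequality and sum. ∎

### 2.2. Convergence of $\beta_1$, $\mathbf R$ and $q$

**Lemma 2.** *We have $\beta_1\to b$ and $1-q\to b$ in probability. Moreover, $E|\mathbf a^T(\mathbf R-\boldsymbol\Pi)\mathbf a'|^2\to0$ uniformly over non-random unit vectors $\mathbf a,\mathbf a'\in\mathbb C^p$, and likewise for $\mathbf R_1$.*

*Proof.* Put $\mathbf B=\mathbf T^{1/2}\mathbf R_1\mathbf T^{1/2}$. Then $n^{-1}(\mathbf x_1^T\mathbf B\mathbf x_1-\operatorname{tr}\mathbf B)\to0$ in $L^1$: the off-diagonal part has variance at most $K/n$, and the diagonal part is handled by truncating $X^2$. Changing one observation changes $\operatorname{tr}\mathbf B$ by at most $K$, so its variance is at most $Kn$. Thus $\beta_1-E\beta_1\to0$ in probability. By Silverstein's theorem,
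$$E\beta_1=1-n^{-1}E\operatorname{tr}\mathbf R\mathbf S\to1-c-czm=b.$$

Next, (2.3) gives $1-q=n^{-1}\sum_j\beta_j(1-\chi_j)$. By (2.5), replacing every $\beta_j$ with $b$ costs $o(1)$ in $L^1$. We have $Q_j\chi_j=\chi_j$. By (2.5), replacing $\mathbf s_k$, $k\ne j$, with zero changes $\chi_j$ by at most $K/n$ in mean square. Lemma 1 gives $E|n^{-1}\sum_j\chi_j|^2\le K/n$, so $1-q\to b$.

By (2.3), the variables $n\,\mathbf a^T(\mathbf R-\mathbf R_k)\mathbf a'$ are uniformly integrable. Split them at a fixed level in the martingale decomposition of $\mathbf a^T(\mathbf R-E\mathbf R)\mathbf a'$. The bounded parts contribute $O(n^{-1/2})$ in $L^2$, and the other parts an arbitrarily small amount in $L^1$. Hence this bounded variable tends to zero uniformly in $\mathbf a,\mathbf a'$.

Finally, $\mathbf I+z\mathbf R=\mathbf R\mathbf S$ and uniform integrability give
$$\mathbf a^T\mathbf a'+zE\,\mathbf a^T\mathbf R\mathbf a'=E[\beta_1(\mathbf a^T\mathbf R_1\mathbf s_1)(\mathbf s_1^T\mathbf a')]=bE\,\mathbf a^T\mathbf R\mathbf T\mathbf a'+o(1),$$
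again uniformly. Replace $\mathbf a'$ with $\boldsymbol\Pi\mathbf a'$ to identify the mean. ∎

### 2.3. Expansion of $\mathbf v^T\mathbf R\bar{\mathbf s}$

Put
$$\zeta_j=\mathbf v^T\mathbf R\mathbf s_j=\beta_j\xi_j,\qquad Z_n(z)=n^{-1/2}\sum_jQ_j\zeta_j,\qquad r_n=1+\sqrt n\,\omega_n .$$
The function $\rho\varphi(\rho)$ increases to $2\int t|\tau(t)|\,\mathrm dt$. Therefore $r_n$ is bounded under (1.2), and tends to infinity otherwise.

**Proposition 1.** *We have $\|Z_n\|_2\le K$, $|d_n|+\|\sqrt nL\|_2\le Kr_n$, and*
$$\|\sqrt nL-Z_n-d_n\|_2=o(r_n).$$

*Proof.* Let $\zeta_j^{(k)}=\mathbf v^T\mathbf R_k\mathbf s_j$. By (2.3),
$$(\zeta_j-\zeta_j^{(k)})_{j\ne k}=-\xi_k\mathbf y_k.\tag{2.6}$$
Lemma 1, (2.4) and (2.5) now give $\|Z_n\|_2\le K$.

We have $\sqrt nL-Z_n=n^{-1/2}\sum_jE_j\zeta_j$. By Minkowski's inequality and exchangeability, it suffices to compare $d_n$ with
$$\sqrt nE_1\zeta_1=\sqrt n\,\mathbf v^T\mathbf R_1\mathbf T^{1/2}E_1[\beta_1\mathbf x_1].$$

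We first estimate $\psi$. Since $EX=0$, Fubini's theorem gives
$$n\psi(w/n)=-\int_0^\infty\frac{2wt\,\tau(t)}{(1+wt^2/n)^2}\,\mathrm dt.\tag{2.7}$$
If $|\arg w|\le\pi-\theta$, then $|1+wy|\ge\sigma(1+|w|y)$ for $y\ge0$. So the modulus of (2.7) is at most $\sigma^{-2}|w|\rho\varphi(\rho)$, where $\rho=\sqrt{n/|w|}$. Use the definition of $\omega_n$ if $|w|\le1$, and the monotonicity of $\rho\varphi(\rho)$ if $|w|>1$. This yields
$$|n\psi(w/n)|\le\sigma^{-2}(|w|^{1/2}+|w|)\,r_n.\tag{2.8}$$
The functions $n\psi(w/n)/r_n$ are therefore uniformly bounded and equicontinuous on the compact set
$$\Sigma=\{w:|w|\le K,\ |\arg w|\le\pi-\theta\}\cup\{0\}.$$
Equicontinuity at zero follows from (2.8). Elsewhere it follows from Cauchy's estimate and (2.8) in a wider sector.

Each $w_i$ is an average of numbers $t\underline m/(1+t\underline m)$ with $t\ge0$. These lie in the convex sector used for (2.2), so $w_i\in\Sigma$. Hence $\sqrt n\|\boldsymbol\Psi\|\le Kr_n$ and $|d_n|\le Kr_n$.

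Now write $X_i=X_{i1}$, keep $\mathbf B$ as in Lemma 2, and put
$$\gamma_i=1+\frac1n\sum_{k,l\ne i}B_{kl}X_kX_l,\qquad h_i=\sum_{k\ne i}B_{ik}X_k,\qquad \beta_{1,i}=\frac1{\gamma_i+B_{ii}X_i^2/n}.$$
Then $\beta_1^{-1}=\beta_{1,i}^{-1}+2X_ih_i/n$, with $E_1h_i=0$ and $E_1|h_i|^2\le K$. By (2.2), both $\gamma_i^{-1}$ and $\beta_{1,i}$ are bounded by $K$. By Lemma 2, both tend to $b$ in probability, uniformly in $i$. Since $X_i$ is independent of $h_i$,
$$nE_1[X_i(\beta_1-\beta_{1,i})]=-2E_1[X_i^2h_i(\beta_1\beta_{1,i}-b^2)].$$
The right side is bounded by $K$. The variables $X_i^2h_i$ are uniformly integrable, so it tends to zero in $L^1$, and hence in $L^2$, uniformly in $i$.

Integrating over $X_i$ first gives
$$E_1[X_i\beta_{1,i}]=E_1\Bigl[\gamma_i^{-1}\psi\Bigl(\frac{B_{ii}}{n\gamma_i}\Bigr)\Bigr].$$
Both $B_{ii}$ and $\gamma_i$ lie in the sector used for (2.2), so $B_{ii}/\gamma_i\in\Sigma$. Lemma 2 shows that $B_{ii}/\gamma_i-w_i\to0$ in probability, uniformly in $i$. By boundedness and equicontinuity,
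$$\max_i\bigl\|nE_1[\beta_1X_i]-bn\psi(w_i/n)\bigr\|_2$$
is at most $Kr_n$ and is $o(r_n)$. Summing squares over $i$, we obtain
$$\sqrt nE_1\zeta_1=\sqrt n\,b\,\mathbf v^T\mathbf R_1\mathbf T^{1/2}\boldsymbol\Psi+o(r_n)\quad\text{in }L^2.$$
As $\boldsymbol\Psi$ is non-random, Lemma 2 lets us replace $\mathbf R_1$ with $\boldsymbol\Pi$. Every error above is also bounded by $Kr_n$. ∎

### 2.4. Convergence of finite-dimensional distributions of $Z_n$

Assume that $F_1^{\mathbf T_n}\to H_1$. Lemma 2 and the bound $E\int\lambda\,\mathrm dF_1^{\mathbf S}\le C$ show that the law $\mu$ exists and that $F_1^{\mathbf S}\to\mu$ weakly in probability.

**Proposition 2.** *Under Conditions 1–4 and $F_1^{\mathbf T_n}\to H_1$, the finite-dimensional distributions of $Z_n$ converge to those of $Z$.*

*Proof for bounded $X$.* Here $r_n$ is bounded, so $Z_n$ and $\sqrt nL-d_n$ differ by $o(1)$ in $L^2$. Fix finitely many pairs $(t_l,z_l)\in\mathbb C\times\mathbb D$, forming a set closed under conjugation. Consider the real variable
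$$\Xi=\sum_lt_l\bigl(\sqrt nL(z_l)-d_n(z_l)\bigr).$$
Let $\Xi_1$ be its value when $\mathbf s_1$ is replaced with zero. By (2.3),
$$\Xi-\Xi_1=n^{-1/2}\Theta,\qquad \Theta=\sum_lt_l\zeta_1(z_l)(1-\chi_1(z_l)).$$
All moments of $\xi_1$ and $\chi_1$ are bounded. Also $\zeta_1-b\xi_1\to0$ in every $L^k$, and therefore $E_1\zeta_1\to0$ in every $L^k$.

Put $\phi_n(t)=Ee^{\mathrm it\Xi}$. Exchangeability and Taylor's formula give, locally uniformly in $t$,
$$\begin{aligned}\phi_n'(t)&=\mathrm i\sqrt n\sum_lt_lE\bigl[(Q_1\zeta_1(z_l))(e^{\mathrm it\Xi}-e^{\mathrm it\Xi_1})\bigr]+o(1)\\&=-t\sum_lt_lE\bigl[\zeta_1(z_l)\Theta e^{\mathrm it\Xi_1}\bigr]+o(1).\end{aligned}\tag{2.9}$$

We claim that the terms containing $\chi_1$ are negligible. With $\mathbf a=\mathbf T^{1/2}\mathbf R_1\mathbf v$ and $\tilde{\mathbf a}=\mathbf T^{1/2}\mathbf R_1\bar{\mathbf s}_1$,
$$E_1[\xi_1(z)\xi_1(z')\chi_1(z')]=EX^3\sum_ia_i(z)a_i(z')\tilde a_i(z').$$
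Apply Proposition 1 in the direction $\mathbf T^{1/2}\mathbf e_i$, where $\mathbf e_i$ is the $i$th coordinate vector. Together with (2.5), it gives $\|\tilde a_i\|_2\le Kn^{-1/2}$. Burkholder's inequality and (2.3) give $\|a_i-Ea_i\|_4\le Kn^{-1/2}$. Thus, for any fixed spectral arguments,
$$E\sum_i|a_i|^2|\tilde a_i|\le2\sum_i\bigl(|Ea_i|^2+\|a_i-Ea_i\|_4^2\bigr)\|\tilde a_i\|_2=O(n^{-1/2}).$$
This proves the claim.

In the other terms of (2.9), replace $\Xi_1$ with $\Xi$. By exchangeability, $\zeta_1(z)\zeta_1(z')$ may then be replaced with
$$\frac1n\sum_j\zeta_j(z)\zeta_j(z')=\int\frac{\lambda\,\mathrm dF_1^{\mathbf S}(\lambda)}{(\lambda-z)(\lambda-z')}.$$
This variable is bounded and tends in probability to $EZ(z)Z(z')$. Hence
$$\phi_n'(t)=-t\,\phi_n(t)\operatorname{Var}\Bigl(\sum_lt_lZ(z_l)\Bigr)+o(1),$$
and the assertion follows by integration.

*Proof for unbounded $X$.* Let $\hat X=X$ on $\{|X|\le M\}$, and let $\hat X=E[X\mid |X|>M]$ otherwise. Then $\hat X$ is bounded and $E[X\mid\hat X]=\hat X$. Moreover, $\varepsilon=E(X-\hat X)^2$ tends to zero as $M\to\infty$.

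Hats will denote quantities built from the $\hat X_{ij}$. This is the bounded model with population matrix $(1-\varepsilon)\mathbf T$. Its law $\hat\mu$ is the dilation of $\mu$ by $1-\varepsilon$, and $\hat b(z)=b(z/(1-\varepsilon))$. It is therefore enough to prove
$$\lim_{M\to\infty}\limsup_nE|Z_n-\hat Z_n|^2=0.\tag{2.10}$$

Put $\mathbf A=n^{-1/2}(\mathbf s_2,\dots,\mathbf s_n)$ and take $\Im\sqrt z>0$. Define
$$\mathbf H=\begin{pmatrix}0&\mathbf A\\\mathbf A^T&0\end{pmatrix},\qquad \mathbf G=(\mathbf H-\sqrt z\,\mathbf I)^{-1}.$$
Then $\|\mathbf G\|\le K$, and the first block column of $\mathbf G$ consists of $\sqrt z\,\mathbf R_1$ and $\mathbf A^T\mathbf R_1$.

Given the $\hat X_{ij}$, the variables $X_{ij}-\hat X_{ij}$ are independent and centered. Their conditional variances $\varepsilon_{ij}$ are i.i.d., bounded for fixed $M$, and have mean $\varepsilon$. By Hoeffding's inequality, the largest row or column sum of $(\varepsilon_{ij}/n)$ has expectation at most $C\varepsilon+o(1)$. Conditioning in $\mathbf G-\hat{\mathbf G}=-\mathbf G(\mathbf H-\hat{\mathbf H})\hat{\mathbf G}$, we obtain
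$$E\|(\mathbf G-\hat{\mathbf G})\mathbf u\|^2\le K(\varepsilon+o(1))\|\mathbf u\|^2,$$
uniformly in non-random $\mathbf u$. Apply this to $\mathbf v$ and, conditionally on $\mathbf x_1$, to $\hat{\mathbf s}_1/\sqrt n$, both padded with zeros. The result is
$$E|\xi_1-\hat\xi_1|^2+n^{-1}E\|\mathbf A^T\mathbf R_1\mathbf s_1-\hat{\mathbf A}^T\hat{\mathbf R}_1\hat{\mathbf s}_1\|^2\le K(\varepsilon+o(1)).$$

Note that $\mathbf y_1=n^{-1/2}\beta_1\mathbf A^T\mathbf R_1\mathbf s_1$. By the last estimate and Lemma 2, the variable
$$J=|\beta_1-\hat\beta_1|^2+\|\mathbf y_1-\hat{\mathbf y}_1\|^2$$
tends to zero in probability as $n\to\infty$ and then $M\to\infty$. By (2.4), $J\le K$. Lemma 1 and (2.6) give
$$\begin{aligned}E|Z_n-\hat Z_n|^2&\le E|\beta_1\xi_1-\hat\beta_1\hat\xi_1|^2+E\|\xi_1\mathbf y_1-\hat\xi_1\hat{\mathbf y}_1\|^2\\&\le KE|\xi_1-\hat\xi_1|^2+2E[|\xi_1|^2J].\end{aligned}$$
These bounds $K$ do not depend on $M$. The variables $|\xi_1|^2$ are uniformly integrable, so (2.10) follows. ∎

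### 2.5. Passage to test functions

**Lemma 3.** *Let $f_n$ and $f$ be random analytic functions on $\mathbb D$ with $E|f_n(z)|+E|f(z)|\le K$. If the finite-dimensional distributions of $f_n$ converge to those of $f$, then $f_n[g]\to f[g]$ in distribution, jointly for finitely many $g\in\mathcal G$.*

*Proof.* A function $g\in C_c^\infty(\mathbb R)$ has an extension $\tilde g\in C_c^\infty(\mathbb C)$ with $\bar\partial\tilde g=O(|\Im z|^k)$ for every $k$. Green's formula gives the Helffer–Sjöstrand representation
$$f[g]=\frac1\pi\int_{\mathbb C}\bar\partial\tilde g(z)f(z)\,\mathrm d^2z,\tag{2.11}$$
and likewise for $f_n$. The strip $|\Im z|<\eta$ contributes $O(\eta)$ in $L^1$, uniformly in $n$. Outside the strip, Cauchy's formula bounds $E|f_n'|$ and $E|f'|$ uniformly. The integrals are therefore approximated in $L^1$ by Riemann sums, uniformly in $n$. These sums converge jointly in distribution by hypothesis. ∎

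Set $Y_n=(Z_n+d_n)^2/b$ and
$$f_n(z)=\frac{n\Delta_n(g_z)-Y_n(z)}{r_n^2(1+\|\bar{\mathbf s}\|^2)}.$$
By (2.1), $|1-q|^{-1}\le K(1+\|\bar{\mathbf s}\|^2)$. Proposition 1 and Lemma 2 thus show that $E|f_n(z)|\le K$ and that $f_n(z)\to0$ in probability. Since $E\|\bar{\mathbf s}\|^2\le C$, Lemma 3 gives
$$n\Delta_n(g)=Y_n[g]+o_P(r_n^2),\qquad g\in\mathcal G.\tag{2.12}$$
This holds under Conditions 1–4 alone.

Under the hypotheses of Theorem 1, $r_n$ is bounded, and $d$ is analytic by Vitali's theorem. By Proposition 2, Lemma 3 applies to $Y_n$ and $Y$. Together with (2.12), this proves Theorem 1. ∎

## 3. Proof of Theorem 2 and Corollary 1

(a) We have $E|Y_n(z)|\le Kr_n^2$ and $E|Y_n(z)-d_n(z)^2/b(z)|\le Kr_n$. Both assertions follow from (2.11) and (2.12), because $r_n\to\infty$ when (1.2) fails.

(b) A dyadic decomposition shows that $\varphi(\rho)$ is bounded above and below by constant multiples of
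$$\sum_{l\in\mathbb Z}\min(2^l,2^{-3l})\int_{2^l\rho}^{2^{l+1}\rho}|\tau(t)|\,\mathrm dt .$$
Recall that $|\tau|\le1$. By dominated convergence, (1.3) implies $\varphi(\rho)=o(\rho^{-1/2})$. The term $l=0$ gives the converse. Hence
$$(1.3)\iff\omega_n=o(n^{-1/4}),\tag{3.1}$$
and (a) applies. If $P(|X|>t)=o(t^{-5/2})$, then $|\tau(t)|\le E|X|I(|X|>t)=o(t^{-3/2})$, which implies (1.3).

(c) Since (1.2) implies (1.3), we may assume that (1.2) fails. Then $\sqrt n\varphi(\sqrt n)\to\infty$.

Take $z=-1$. All $w_i$ lie in $[w_0,1]$ for some fixed $w_0>0$. By (2.7) and the sign hypothesis,
$$|n\psi(w_i/n)|\ge w_0\sqrt n\,\varphi(\sqrt n)-C.$$
Choose $\mathbf v_n$ parallel to the real vector $\boldsymbol\Pi\mathbf T^{1/2}\boldsymbol\Psi$. The least singular value of $b\boldsymbol\Pi\mathbf T^{1/2}$ is bounded away from zero. Hence $|d_n(-1)|\ge C^{-1}\sqrt n\varphi(\sqrt n)$ for large $n$, and (a) gives
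$$\Delta_n(g_{-1})\ge C^{-1}\varphi(\sqrt n)^2-o_P(\omega_n^2).$$

Suppose that $\Delta_n(g_{-1})=o_P(\epsilon_n^2)$ for a positive non-increasing sequence $\epsilon_n$. Then $\varphi(\sqrt n)=o(\epsilon_n+\omega_n)$. As $\rho\varphi(\rho)$ is non-decreasing and $\omega_n$ is non-increasing,
$$\omega_n\le2\sup_{k\ge n}\varphi(\sqrt k)=o(\epsilon_n+\omega_n).$$
Thus $\omega_n=o(\epsilon_n)$.

The choice $\epsilon_n=n^{-1/4}$ and (3.1) give the second assertion of (c). If $n\Delta_n(g_{-1})$ were tight, we could take $\epsilon_n=\omega_n$, which is absurd. This gives the first assertion.

(d) Here $\tau(t)\sim\frac\alpha{\alpha-1}(k_+-k_-)t^{1-\alpha}$. So (1.2) fails and $\omega_n=O(n^{1-\alpha/2})$. Substitute $t=\sqrt n\,y$ in (2.7). Dominated convergence gives
$$\begin{aligned}n^{(\alpha-1)/2}\psi(w/n)&\to-\frac{\alpha(k_+-k_-)}{\alpha-1}\int_0^\infty\frac{2wy^{2-\alpha}}{(1+wy^2)^2}\,\mathrm dy\\&=\frac{\pi\alpha(k_+-k_-)}{2\cos(\pi\alpha/2)}\,w^{(\alpha-1)/2}.\end{aligned}$$
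The integral is a beta integral for $w>0$, and the formula extends by analyticity. For $\mathbf T=\mathbf I$ we have $\boldsymbol\Pi=m\mathbf I$ and $w=bm$, so
$$n^{-1}d_n^2/b=mw\,(\mathbf v^T\mathbf 1)^2\psi(w/n)^2 .$$
Multiply by $n^{\alpha-2}$ and apply (a) and Lemma 3. ∎

*Proof of Corollary 1.* For large $t$, $\tau(t)=EXI(X>t)$ is non-increasing and at least $tP(X>t)$. Thus (1.2) is equivalent to $E|X|^3<\infty$, and (1.3) is equivalent to $P(X>t)=o(t^{-5/2})$. Apply (a)–(c). ∎

## 4. Proof of Theorem 3

Assume that all moments of $X$ are finite, and let $\mathbf D=I(\mathcal S\le x)-I(\mathbf S\le x)$. We shall prove that
$$2\operatorname{tr}\mathbf D^2\ge(V(x)+o_P(1))\log n,\tag{4.1}$$
with equality when $X$ is normal.

Fix $\varepsilon\in(0,1/4)$. Let $\underline{\mathbf R}(z)$ be the resolvent of the Gram matrix $(\mathbf x_j^T\mathbf x_k/n)_{j,k\le n}$. We use the following consequence of the isotropic local Marčenko–Pastur law [5, Theorem 2.4]. If all moments of $X$ are finite and $\mathbf u$ is a non-random unit vector, then
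$$\sup_z\Bigl(|\mathbf u^T\underline{\mathbf R}(z)\mathbf u-\underline m(x)|+|n^{-1}\operatorname{tr}\underline{\mathbf R}(z)-\underline m(x)|\Bigr)\xrightarrow{\ \mathrm{i.p.}\ }0,\tag{4.2}$$
where the supremum is over $|z-x|\le n^{-\varepsilon/2}$, $\Im z\ge n^{-1+\varepsilon/2}$. For $\mathbf u=n^{-1/2}\mathbf 1$ we have $q(z)=1+z\mathbf u^T\underline{\mathbf R}(z)\mathbf u$. Hence $q$ tends to $q_0=1+x\underline m(x)$ uniformly on this region, in probability.

Let $(\lambda_i,\mathbf u_i)$ and $(\tilde\lambda_j,\tilde{\mathbf u}_j)$ be the eigenpairs of $\mathbf S$ and $\mathcal S$. Call $(i,j)$ *separated* if exactly one of $\lambda_i,\tilde\lambda_j$ is at most $x$. Since $(\lambda_i-\tilde\lambda_j)\mathbf u_i^T\tilde{\mathbf u}_j=(\mathbf u_i^T\bar{\mathbf s})(\tilde{\mathbf u}_j^T\bar{\mathbf s})$,
$$\operatorname{tr}\mathbf D^2=\sum_{\text{separated}}(\mathbf u_i^T\tilde{\mathbf u}_j)^2=\sum_{\text{separated}}\frac{(\mathbf u_i^T\bar{\mathbf s})^2(\tilde{\mathbf u}_j^T\bar{\mathbf s})^2}{(\lambda_i-\tilde\lambda_j)^2}.$$
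Pairs at distance greater than one contribute at most $\|\bar{\mathbf s}\|^4=O_P(1)$. For $\eta=2^{-l}$, $l\ge0$, let $D_\eta$ be the contribution of the pairs with $\eta/2<|\lambda_i-\tilde\lambda_j|\le\eta$.

Let $\nu$ and $\tilde\nu$ be the spectral measures of $\mathbf S$ and $\mathcal S$ at $\bar{\mathbf s}$. By (2.1), their Stieltjes transforms are $q$ and $(1-q)^{-1}-1$. With $I_\eta=[x-\eta,x+\eta]$, we have $\nu(I_\eta)\le2\eta\,\Im q(x+\mathrm i\eta)$, and similarly for $\tilde\nu$. At every scale, therefore,
$$D_\eta\le\frac{4\nu(I_\eta)\tilde\nu(I_\eta)}{\eta^2}\le16\,\frac{(\Im q(x+\mathrm i\eta))^2}{|1-q(x+\mathrm i\eta)|^2}\le16.\tag{4.3}$$

Consider next $n^{-1+\varepsilon}\le\eta\le n^{-\varepsilon}$. Work on events, of probability tending to one, on which the supremum in (4.2) is bounded by a non-random null sequence. The Poisson integral of the measure $\eta^{-1}\nu(x+\eta\,\cdot)$ at $z'\in\mathbb C^+$ is $\pi^{-1}\Im q(x+\eta z')$. It tends to $\pi^{-1}\Im q_0$ along every sequence of such scales and outcomes. The measure thus converges vaguely to $\pi^{-1}\Im q_0$ times Lebesgue measure. The same holds for $\tilde\nu$, with constant $\pi^{-1}\Im q_0/|1-q_0|^2$. Consequently, uniformly over these scales,
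$$D_\eta\to\frac{2(\Im q_0)^2}{\pi^2|1-q_0|^2}\iint_{\substack{y,y'>0\\1/2<y+y'\le1}}\frac{\mathrm dy\,\mathrm dy'}{(y+y')^2}=\frac{V(x)}2\log2 .$$
There are $(1-2\varepsilon)\log_2n+O(1)$ such scales. Letting $\varepsilon\downarrow0$ proves (4.1).

Now let $X$ be normal. We claim that, with probability tending to one, $\mathbf S$ has no eigenvalue within $n^{-1-\varepsilon}$ of $x$. Write $\mathbf S=e^U\mathbf S^0$ with $e^U=p^{-1}\operatorname{tr}\mathbf S$. Then $np\,e^U$ has the $\chi^2_{np}$ law and is independent of $\mathbf S^0$. Hence $nU$ is tight and the density of $U$ is at most $Cn$.

By the trace estimate in (4.2), with probability tending to one $\mathbf S$ has at most $Cn^{\varepsilon/2}$ eigenvalues within $2n^{-1+\varepsilon/2}$ of $x$. So $\mathbf S^0$ has at most that many within $n^{-1+\varepsilon/2}$ of $x$. With probability tending to one, only these can be moved to within $n^{-1-\varepsilon}$ of $x$ by the factor $e^U$. Given $\mathbf S^0$, this has probability at most $Cn^{-\varepsilon}$ for each of them. The claim follows.

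Thus, with probability tending to one, $D_\eta=0$ for all $\eta\le n^{-1-\varepsilon}$. There remain $3\varepsilon\log_2n+O(1)$ scales, each bounded by (4.3). Letting $\varepsilon\downarrow0$ gives equality in (4.1).

Finally, let $\mathbf N$ be a standard normal vector in $\mathbb R^p$, independent of the data. We have $\|\mathbf D\|\le1$, and $\operatorname{tr}\mathbf D\in\{0,1\}$ by interlacing. Also $\operatorname{tr}\mathbf D^2\to\infty$ in probability. Diagonalizing $\mathbf D$ and applying Lyapunov's theorem conditionally on the data gives
$$\frac p{\sqrt{2\operatorname{tr}\mathbf D^2}}\,\frac{\mathbf N^T\mathbf D\mathbf N}{\|\mathbf N\|^2}\xrightarrow{\ d\ }N(0,1).$$
For normal data, the law of $\mathbf D$ is invariant under orthogonal conjugation. So $F_1^{\mathcal S}(x)-F_1^{\mathbf S}(x)=\mathbf v_n^T\mathbf D\mathbf v_n$ has the law of $\mathbf N^T\mathbf D\mathbf N/\|\mathbf N\|^2$, which proves (a).

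In general, (4.1) and the last display give the inequality in (b) for the random direction $\mathbf N/\|\mathbf N\|$, provided $\delta$ is small. Fubini's theorem then supplies a non-random direction for each large $n$. ∎
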